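\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\title{The minimax constant in sparse regression when outputs are adversarially contaminated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear regression with Gaussian inputs and noises when an adversary changes $o$ of the $n$ outputs. \citet{SF20a} bounded the error due to the outliers by a multiple of $(o/n)\sqrt{\log n\log(n/o)}$. The optimal order is now known to be $o/n$. We go from the optimal order to the optimal constant. When $o/n$ is small and dominates the sampling error, the minimax error in high dimensions is asymptotically $K_*\sigma o/n$, where $\sigma$ is the noise level and $K_*$ is a universal constant. We give a variational formula for $K_*$ and prove $3.627<2\pi/\sqrt3\le K_*<3.714$. Hence neither the classical lower bound $\pi$ nor the classical upper bound $2\pi$ is sharp. One estimator attains $K_*$ with no condition on the covariance of the inputs. Another attains it in polynomial time for each fixed small contamination rate, given a well-conditioned covariance and a polynomially larger sample. The bound on $K_*$ comes from an inequality for the weighted median of correlated Gaussian variables.
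\end{abstract}

\tableofcontents

\section{Introduction}

Our setting is the high dimensional linear model
\begin{equation}\label{e:model}
y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n.
\end{equation}
The inputs $X_i\sim\mathcal N(0,\Sigma)$ in $\R^d$ and the noises $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent, and $\|\beta^*\|_0\le s$ with $1\le s\le d$. The vector $\theta^*$ has at most $o$ non-zero entries. Their positions and values are chosen by a possibly randomized adversary who sees $\beta^*$, the inputs and the noises. For $\delta\in(0,1/2]$, put
\[
\eps=\frac on,\qquad r=\sqrt{\frac{s\log(ed/s)+\log(1/\delta)}{n}},\qquad \|v\|_\Sigma=\|\Sigma^{1/2}v\|_2 .
\]

\citet{NT13} estimated $\beta^*$ by a Lasso in the pair $(\beta,\theta)$ and obtained the rate $\sqrt{s\log d/n}+\sqrt{\eps\log n}$. Under a restricted eigenvalue condition, \citet{DT19} and \citet{SF20a} sharpened it to
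\begin{equation}\label{e:old}
O\Bigl(\sqrt{\frac{s\log d}{n}}+\eps\sqrt{\log n\,\log(1/\eps)}\Bigr).
\end{equation}
Later analyses of convex programs gave $O(r+\eps\log(1/\eps))$ \citep{Tho20,MNW22} and $O(r+\eps\sqrt{\log(1/\eps)})$ \citep{SF20b}. If computation is ignored, regression depth has the rate
\begin{equation}\label{e:gao}
O(r+\eps).
\end{equation}
\citet{Gao20} proved this under Huber's contamination. The argument extends to \eqref{e:model}, because the adversary moves each empirical depth by at most $\eps$. \citet{DGKPX26} showed that the order $\eps$ cannot be avoided in \eqref{e:model}, although it can be improved when the positions of the outliers are random.

What remains is the constant in front of $\sigma\eps$. It determines the error that persists however large the sample is. This is a form of the minimax bias problem, which \citet{MYZ89} and \citet{MY93} studied for regression under Huber's contamination. The general methods leave a factor of two. In our model, the two-point argument \citep{HS93,CGR18} gives the lower bound $\sigma\tan(\pi\eps)\approx\pi\sigma\eps$, and minimum distance estimation \citep{Yat85,DL88} gives twice this value as an upper bound.

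In this paper, we characterize the optimal constant $K_*$, construct estimators that attain it, and locate it within $2.4$ percent:
\[
3.627<\frac{2\pi}{\sqrt3}\le K_*<3.714 .
\]
To our knowledge, no estimator was previously known to be asymptotically minimax in \eqref{e:model} with the constant included.

Section~\ref{s:main} states the results and explains the proof. Section~\ref{s:pre} collects standard tools. Section~\ref{s:rel} proves the bounds on $K_*$, and Section~\ref{s:tv} connects $K_*$ with the total variation distance. Section~\ref{s:proof} defines the estimator and proves a detailed version of the main theorem, valid for all $\eps<1/2$. Section~\ref{s:poly} treats the polynomial time estimator.

\section{Main theorem and outline of proof}\label{s:main}

\subsection{Main theorem}

The constant compares two radii of a set. The center of the first is a vector, while the center of the second may be a non-linear function.

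\begin{definition}\label{d:K}
For a non-empty compact set $B\subset\R^m$ and $g\sim\mathcal N(0,I_m)$, let
\[
R_2(B)=\min_{c\in\R^m}\max_{b\in B}\|b-c\|_2,\qquad
R_1(B)=\sqrt{\frac\pi2}\,\inf_{h}\max_{b\in B}\E|g^\top b-h(g)|,
\]
where $h$ ranges over integrable functions. Let
\[
K_m=\pi\sup_B\frac{R_2(B)}{R_1(B)},\qquad K_*=\sup_mK_m,
\]
where $B$ ranges over finite subsets of $\R^m$ with at least two points.
\end{definition}

\begin{theorem}\label{t:main}
We have $K_1=\pi$, $K_2=2\pi/\sqrt3$ and $2\pi/\sqrt3\le K_*<3.714$. For every $\eta\in(0,1)$, there are a constant $C_\eta$, depending only on $\eta$, and an estimator $\hat\beta$, tuned by $(s,o,\sigma,\delta,\eta)$, with the following property. If $\eps+r\le1/C_\eta$, then for every $\Sigma$, with probability at least $1-\delta$,
\begin{equation}\label{e:main}
\|\hat\beta-\beta^*\|_\Sigma\le\sigma\Bigl\{(K_*+\eta)\frac on+C_\eta r\Bigr\}.
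\end{equation}
This assertion is false for every number smaller than $K_*$.
\end{theorem}

For given $(n,d,s,o,\Sigma,\sigma,\delta)$, let $\mathcal M$ be the minimax error. It is the infimum of all $x$ such that some estimator has $\|\hat\beta-\beta^*\|_\Sigma\le x$ with probability at least $1-\delta$, for every $s$-sparse $\beta^*$ and every adversary.

\begin{corollary}\label{c:main}
Consider a sequence of problems with $\Sigma\ne0$, $\delta\to0$ and $r/\eps\to0$.
\begin{enumerate}
\item[(i)] If $\eps\to0$ and $\min(s,\operatorname{rank}\Sigma)\to\infty$, then $\mathcal M/(\sigma\eps)\to K_*$.
\item[(ii)] If $\eps\to0$ and $d=s=\operatorname{rank}\Sigma$ is fixed, then $\mathcal M/(\sigma\eps)\to K_d$.
\item[(iii)] If $\eps\in(0,1/2)$ is fixed and $\tau=\tan(\pi\eps)$, then all limit points of $\mathcal M/\sigma$ lie between $\tau$ and $\min\{\sqrt2\,\tau,\sqrt{\tau^2+28}\}$.
\end{enumerate}
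\end{corollary}

The ratio of the two bounds in (iii) tends to one as $\eps\to1/2$. The leading term of the minimax error is therefore also identified near the breakdown point.

The estimator of Theorem~\ref{t:main} involves an exhaustive search. For a fixed contamination rate, the same constant is reached in polynomial time.

\begin{theorem}\label{t:poly}
Suppose that $\Sigma$ is unknown and $\kappa^2I\preceq\Sigma\preceq I$ for some $\kappa>0$. There are $\eps_0,C>0$, depending only on $\kappa$, such that the following holds. For each $\eps\in(0,\eps_0]$ there is $L=L(\eps,\kappa)$ such that, if $o\le\eps n$ and $n\ge\{s\log(ed/\delta)\}^L$, an estimator computable in time $(nd)^L$ satisfies
\[
\|\hat\beta-\beta^*\|_\Sigma\le\sigma(K_*\eps+C\eps^2)
\]
with probability at least $1-\delta$.
\end{theorem}

Time is counted in arithmetic operations, and the convex program that supplies an initial estimate is regarded as solvable in polynomial time.

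We now compare these statements with the main theorem of \citet{SF20a}. That theorem gives \eqref{e:old} with a constant depending on $\delta$, $\sigma$ and $\Sigma$. It assumes a restricted eigenvalue condition, and its conditions force $\eps\log n$ to be small. In \eqref{e:main}, these requirements and both logarithms in the outlier term are gone. Compared with \eqref{e:gao}, the gain is that the coefficient of $o/n$ is the smallest possible.

\begin{remark}
We have not found $K_*$ in closed form. We conjecture that $K_*=2\pi/\sqrt3$, and no result below depends on this. We make no claim about the best constant when $r$ and $\eps$ are comparable. The exponent $L$ grows as $\eps\to0$, so Theorem~\ref{t:poly} needs far more time and data than the Lasso.
\end{remark}

\subsection{Outline of the proof of the main theorem}

The lower bound is seen from three candidates $\beta_1,\beta_2,\beta_3$ at mutual distance $2\pi\sigma\eps$. Let $h(x)$ be the median of the three numbers $x^\top\beta_j$. Whichever candidate is true, changing about $\eps n$ outputs produces a sample from $y=h(X)+\xi$. An error equal to the circumradius $2\pi\sigma\eps/\sqrt3$ is then unavoidable. Definition~\ref{d:K} optimizes this construction over all finite sets and all $h$.

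For the upper bound, we retain every sparse vector that correctly predicts, up to about $\eps$, how the absolute residuals of any $k$ candidates are ranked. The ranking determines the order of the $k$ likelihoods. We deduce that the laws of any $k$ retained vectors lie in one total variation ball of radius about $\eps$. This bounds their radius $R_1$ by about $\pi\sigma\eps$, and so their radius $R_2$ by about $K_*\sigma\eps$. A core-set argument passes from $k$ points to the whole retained set, whose center is the estimator.

To bound $K_*$, we must show that a non-linear center is not much better than a linear one. For a weighted average of distances, the best $h$ is a weighted median, which is $1$-Lipschitz. Its advantage is at most its correlation with a weighted sum of signs. Centering removes the linear part of that sum, and a Hermite expansion bounds the rest in every dimension.

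\section{Preliminary}\label{s:pre}

Both radii are invariant under translations and are multiplied by $\lambda$ when $B$ is multiplied by $\lambda>0$. They do not change when $\R^m$ is embedded in a larger space; for $R_1$, replace $h$ by a conditional expectation. Thus $K_m$ is non-decreasing. The triangle inequality gives
\begin{equation}\label{e:diam}
\diam B\le2R_1(B).
\end{equation}

The first lemma is classical, and its last assertion is Jung's inequality.

\begin{lemma}\label{l:ball}
Let $B\subset\R^m$ be compact, and let $c$ be the center of its smallest enclosing ball. There are at most $m+1$ points $b_j\in B$ and weights $w_j>0$ with sum one such that $\|b_j-c\|_2=R_2(B)$ and $\sum_jw_jb_j=c$. Moreover, for every $c'$,
\[
\max_j\|b_j-c'\|_2^2\ge R_2(B)^2+\|c-c'\|_2^2,\qquad R_2(B)^2\le\frac{m}{2(m+1)}(\diam B)^2 .
\]
\end{lemma}

\begin{proof}
If $c$ were outside the convex hull of the farthest points, a small move toward that hull would reduce the radius. Carath\'eodory's theorem gives the $b_j$ and $w_j$. The inequalities follow from $\sum_jw_j\|b_j-c'\|_2^2=R_2(B)^2+\|c-c'\|_2^2$ and
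\[
2R_2(B)^2=\sum_{i,j}w_iw_j\|b_i-b_j\|_2^2\le\Bigl(1-\sum_jw_j^2\Bigr)(\diam B)^2 .\qedhere
\]
\end{proof}

The second lemma is the core-set argument of \citet{BHI02}.

\begin{lemma}\label{l:core}
Let $k\ge1+\eta^{-2}$. Suppose that any $k$ or fewer points of a non-empty set $B\subset\R^m$ lie in a ball of radius $U>0$. Then some convex combination $c$ of at most $k$ points of $B$ satisfies $\sup_{b\in B}\|b-c\|_2\le(1+\eta)U$.
\end{lemma}

\begin{proof}
Suppose not. Start from any $b_1\in B$. Given $b_1,\dots,b_j$ with $j<k$, let $c_j$ and $\rho_j$ be the center and radius of their smallest enclosing ball. Choose $b_{j+1}\in B$ with $\|b_{j+1}-c_j\|_2>(1+\eta)U$. Since $\rho_{j+1}\le U$, we have $\|c_{j+1}-c_j\|_2>\eta U$. Lemma~\ref{l:ball} gives $\rho_{j+1}^2>\rho_j^2+\eta^2U^2$. Hence $\rho_k>U$, a contradiction.
\end{proof}

Let $\xi\sim\mathcal N(0,1)$ be independent of $g\sim\mathcal N(0,I_m)$, and let $P_b$ be the law of $(g,g^\top b+\xi)$. We have
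\begin{equation}\label{e:tv1}
\TV(\mathcal N(u,1),\mathcal N(u',1))=\Pr\bigl(|\xi|\le|u-u'|/2\bigr)\le\frac{|u-u'|}{\sqrt{2\pi}} .
\end{equation}
Since a ratio of independent standard Gaussian variables is Cauchy, averaging over $g$ gives
\begin{equation}\label{e:tv2}
\TV(P_b,P_{b'})=\frac2\pi\arctan\frac{\|b-b'\|_2}{2}.
\end{equation}
We also use
\begin{equation}\label{e:F}
F(u):=\sqrt{\frac\pi2}\,\E\sgn(u+\xi)=\int_0^ue^{-t^2/2}dt,\qquad |F(u)-u|\le\frac{|u|^3}6 .
\end{equation}

Finally, we recall two facts on Hermite expansions \citep[see][]{Jan97}. Write $f_k$ for the component of degree $k$ of a square integrable function $f(g)$. If $f$ is Lipschitz or a polynomial, then
\begin{equation}\label{e:dir}
\sum_{k\ge1}k\,\E f_k^2=\E\|\nabla f\|_2^2 .
\end{equation}
For unit vectors $b,b'$, the components of degree $k$ of $\sgn(g^\top b)$ and $\sgn(g^\top b')$ have inner product $a_k(b^\top b')^k$, where
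\begin{equation}\label{e:arcsin}
\sum_{k\ge1}a_kt^k=\frac2\pi\arcsin t .
\end{equation}

\section{Relation between $R_1(B)$ and $R_2(B)$}\label{s:rel}

\subsection{An inequality for the weighted median}

Let
\[
A(t)=\int_0^t\frac{\arcsin x}{x}\,dx=\frac\pi2\sum_{k\ge1}\frac{a_k}{k}t^k=t+\frac{t^3}{18}+\cdots .
\]
Only odd powers occur, their coefficients are positive, and $A(1)=(\pi/2)\log2<1.0888$.

\begin{proposition}\label{p:median}
Let $b_1,\dots,b_l$ be unit vectors, and let $w_j>0$ have sum one. Then
\[
R_1(\{b_1,\dots,b_l\})\ge1-\Bigl\{\sum_{i,j}w_iw_jA(b_i^\top b_j)\Bigr\}^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $Y_j=g^\top b_j$. For each $g$, the function $u\mapsto\sum_jw_j|Y_j-u|$ is minimized by the weighted median
\[
h(g)=\min\Bigl\{\max_{j\in I}Y_j:\ \sum_{j\in I}w_j\ge\frac12\Bigr\}.
\]
Let $M=\sum_jw_j\sgn Y_j$. A maximum is at least a weighted mean, and $|Y_j-h|\ge(Y_j-h)\sgn Y_j$. Therefore
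\[
R_1\ge\sqrt{\frac\pi2}\,\E\sum_jw_j|Y_j-h|\ge1-\sqrt{\frac\pi2}\,\E(hM).
\]
The function $h$ is built from $1$-Lipschitz functions by minima and maxima, so it is $1$-Lipschitz. By \eqref{e:dir}, $\sum_kk\,\E h_k^2\le1$. Also, $\E M=0$ and $\E M_k^2=a_k\sum_{i,j}w_iw_j(b_i^\top b_j)^k$. The Cauchy--Schwarz inequality gives
\[
\E(hM)=\sum_{k\ge1}\E(h_kM_k)\le\Bigl\{\sum_{k\ge1}\frac{\E M_k^2}{k}\Bigr\}^{1/2}
=\Bigl\{\frac2\pi\sum_{i,j}w_iw_jA(b_i^\top b_j)\Bigr\}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Constant bounds}

\begin{proposition}\label{p:K}
We have $K_1=\pi$, $K_2=2\pi/\sqrt3$ and $K_*\le\pi/0.846<3.714$.
\end{proposition}

\begin{proof}
Lemma~\ref{l:ball} and \eqref{e:diam} give $K_1\le\pi$ and $K_2\le2\pi/\sqrt3$. Taking $h$ linear shows that $R_1\le R_2$, so $K_1=\pi$.

Let $B=\{b_1,b_2,b_3\}$ be an equilateral triangle with side one, and let $h$ be the median of the $Y_j=g^\top b_j$. For $i\ne j$, we have $|Y_i-h|+|Y_j-h|=|Y_i-Y_j|$. Taking expectations in these three equations gives $\sqrt{\pi/2}\,\E|Y_j-h|=1/2$ for every $j$. Since $R_2(B)=1/\sqrt3$, we obtain $K_2=2\pi/\sqrt3$.

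Suppose now that $R_2(B)=1$ and $R_1(B)<0.846$ for a finite set $B$. After a translation, Lemma~\ref{l:ball} gives unit vectors $b_j\in B$ with $\sum_jw_jb_j=0$. Put $t_{ij}=b_i^\top b_j$ and $\alpha=0.432$. Then $\sum_{i,j}w_iw_jt_{ij}=0$, and \eqref{e:diam} gives
\[
t_{ij}\ge1-2(0.846)^2>-\alpha .
\]

For odd $k\ge3$, the function $t^k$ lies below its chord on $[-\alpha,1]$. Indeed, its slope at $-\alpha$ is $k\alpha^{k-1}\le3\alpha^2<1/(1+\alpha)$, which is less than the slope of the chord. Concavity gives the claim on $[-\alpha,0]$, and convexity then gives it on $[0,1]$. Hence $A$ also lies below its chord. Averaging,
\[
\sum_{i,j}w_iw_jA(t_{ij})\le\frac{\alpha A(1)-A(\alpha)}{1+\alpha}
\le\frac{0.0888\,\alpha-\alpha^3/18}{1+\alpha}<0.02367<(0.154)^2 .
\]
Proposition~\ref{p:median} now gives $R_1(B)>0.846$, a contradiction.
\end{proof}

\section{Evaluation of total variation balls}\label{s:tv}

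For $x\in(0,1/2)$ and $\tau=\tan(\pi x)$, define
\[
U_m(x)=\min\Bigl\{K_mx+1.2\,\tau^3,\ \sqrt2\,\tau,\ \sqrt{\tau^2+28}\Bigr\}.
\]

\begin{proposition}\label{p:tv}
Let $B\subset\R^m$ be finite. If a probability measure $Q$ satisfies $\TV(P_b,Q)\le x<1/2$ for all $b\in B$, then $R_2(B)\le U_m(x)$.
\end{proposition}

\begin{proof}
Write $R=R_2(B)$. By \eqref{e:tv2}, $\diam B\le2\tau$. Lemma~\ref{l:ball} gives $R\le\sqrt2\,\tau$.

The map $(g,y)\mapsto(g,y-g^\top c)$ allows us to assume that the center of $B$ is zero. Let $p_b$ be the density of $P_b$ with respect to $\mathcal N(0,I_m)\otimes dy$, and let $q$ be the density of the absolutely continuous part of $Q$. Put
\[
h(g)=\sqrt{\frac\pi2}\int\sgn(y)\,q(g,y)\,dy .
\]
The same formula with $p_b$ in place of $q$ gives $F(g^\top b)$. Since $\int|p_b-q|\le2x$, we have $\E|F(g^\top b)-h(g)|\le\sqrt{2\pi}\,x$. Using \eqref{e:F} and $\E|g^\top b|^3\le2\sqrt{2/\pi}\,R^3$, we get $R_1(B)\le\pi x+R^3/3$. By Proposition~\ref{p:K},
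\[
R\le K_mx+\frac{K_m}{3\pi}(\sqrt2\,\tau)^3\le K_mx+1.2\,\tau^3 .
\]

For the last bound, take three points of $B$, with densities $p_1,p_2,p_3$. Ordering the densities at each point shows that
\[
\sum_j\min(q,p_j)\le q+\sum_{i<j}\min(p_i,p_j).
\]
The left side has integral at least $3(1-x)>3/2$. Thus some pair has total variation distance less than $5/6$. By \eqref{e:tv2}, that pair is at distance less than $2\tan(5\pi/12)<\sqrt{56}$.

If $\diam B\le\sqrt{56}$, then $R^2\le28$ by Lemma~\ref{l:ball}. Otherwise let $b_1,b_2$ attain the diameter. Every $b\in B$ is within $\sqrt{56}$ of one of them and within $\diam B$ of the other. The parallelogram law gives
\[
\Bigl\|b-\frac{b_1+b_2}2\Bigr\|_2^2\le\frac{56+(\diam B)^2}{2}-\frac{(\diam B)^2}4\le28+\tau^2 .\qedhere
\]
\end{proof}

\section{Proof of main theorem}\label{s:proof}

\subsection{Notation and estimator}

Dividing the outputs by $\sigma$, we assume $\sigma=1$ in all constructions and proofs. Let $X$ be the matrix with rows $X_i^\top$, and let $\mathbb P_n$ be the empirical law of the observed pairs $(X_i,y_i)$. Let $\mathbb P_\beta$ be the law of $(X_1,X_1^\top\beta+\xi_1)$. Its version conditional on the inputs,
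\[
\mathbb P_{\beta,n}=\frac1n\sum_{i=1}^n\delta_{X_i}\otimes\mathcal N(X_i^\top\beta,1),
\]
does not involve $\Sigma$. Here $\delta_{X_i}$ is the point mass at $X_i$.

Fix $k=\lceil1+\eta^{-2}\rceil$. Given $\beta_1,\dots,\beta_k$, sort the absolute residuals $|y-x^\top\beta_j|$, breaking ties by the index. The resulting permutation divides $\R^{d+1}$ into at most $k!$ cells. Let $\mathcal A_s$ consist of all unions of cells of one such partition, as $\beta_1,\dots,\beta_k$ range over $s$-sparse vectors.

The next lemma is proved in Appendix~\ref{a:vc}.

\begin{lemma}\label{l:vc}
There is $C_k$, depending only on $k$, such that the following hold with $\zeta=C_kr$ and probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $|\mathbb P_n(E)-\mathbb P_{\beta^*}(E)|\le\eps+\zeta$ for all $E\in\mathcal A_s$ and every choice of the adversary;
\item[(b)] $|\mathbb P_{\beta,n}(E)-\mathbb P_\beta(E)|\le\zeta$ for all $E\in\mathcal A_s$ and all $s$-sparse $\beta$;
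\item[(c)] $\bigl|\|Xv\|_2/\sqrt n-\|v\|_\Sigma\bigr|\le\zeta\|v\|_\Sigma$ for all $(k+1)s$-sparse $v$.
\end{enumerate}
\end{lemma}

Define the retained set and the estimator by
\begin{align}
\mathcal B&=\Bigl\{\beta:\ \|\beta\|_0\le s,\ \sup_{E\in\mathcal A_s}|\mathbb P_n(E)-\mathbb P_{\beta,n}(E)|\le\eps+2\zeta\Bigr\},\nonumber\\
\hat\beta&\in\mathop{\rm argmin}_{\|c\|_0\le ks}\ \sup_{\beta\in\mathcal B}\|X(c-\beta)\|_2 .\label{e:est}
\end{align}
We set $\hat\beta=0$ if $X\mathcal B$ is empty or unbounded. For $k=2$, the class $\mathcal A_s$ is that of \citet{Yat85}. Tests that compare many densities at once were used by \citet{BKM19} to find the optimal approximation factor in density estimation.

\subsection{Theorems}

\begin{theorem}\label{t:upper}
Let $m=\operatorname{rank}\Sigma\ge1$, and suppose that $\eps+3\zeta<1/2$. With probability at least $1-\delta$, the estimator \eqref{e:est} satisfies
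\[
\|\hat\beta-\beta^*\|_\Sigma\le(1+\eta)(1+3\zeta)\,\sigma\,U_m(\eps+3\zeta).
\]
\end{theorem}

\begin{theorem}\label{t:lower}
Let $1\le m\le\min(s,\operatorname{rank}\Sigma)$ and $\eps,\eta\in(0,1/2)$. For every estimator, there are an $s$-sparse $\beta^*$ and an adversary such that
\[
\|\hat\beta-\beta^*\|_\Sigma\ge\sigma\max\bigl\{(1-2\eta)K_m\eps,\ \tan(\pi(1-\eta)\eps)\bigr\}
\]
with probability at least $1/(m+1)-\exp(-\eta^2o/2)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:upper}}

Work on the event of Lemma~\ref{l:vc}, and put $\bar\eps=\eps+3\zeta$. By (a) and (b), $\beta^*\in\mathcal B$, and
\begin{equation}\label{e:ret}
\sup_{E\in\mathcal A_s}|\mathbb P_n(E)-\mathbb P_\beta(E)|\le\bar\eps\qquad\text{for all }\beta\in\mathcal B .
\end{equation}

Take $\beta_1,\dots,\beta_k\in\mathcal B$, with repetitions allowed. We construct a probability measure $Q$ within total variation distance $\bar\eps$ of every $\mathbb P_{\beta_j}$. Let $p_j$ be the density of $\mathbb P_{\beta_j}$ with respect to $\mu=\mathcal N(0,\Sigma)\otimes dy$. It is the standard Gaussian density evaluated at $|y-x^\top\beta_j|$. On each cell $E$ of the associated partition, the densities therefore have a fixed order $p_{(1)}\le\dots\le p_{(k)}$.

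If $\mu(E)=0$, let $Q$ agree with $\mathbb P_n$ on $E$. Otherwise, follow the path of functions that interpolates linearly through $0,p_{(1)},\dots,p_{(k)}$ and continues with $\lambda p_{(k)}$, $\lambda\ge1$. By continuity, some function $q$ on this path has $\int_Eq\,d\mu=\mathbb P_n(E)$. Let $Q$ have density $q$ on $E$.

In both cases, $Q(E)=\mathbb P_n(E)$, and each measure $Q-\mathbb P_{\beta_j}$ has a single sign on $E$. Summing over the cells and using \eqref{e:ret},
\[
\TV(Q,\mathbb P_{\beta_j})=\frac12\sum_E|\mathbb P_n(E)-\mathbb P_{\beta_j}(E)|\le\bar\eps .
\]

Whitening the inputs on the range of $\Sigma$ turns $\mathbb P_\beta$ into $P_b$ with $b=\Sigma^{1/2}\beta$. By Proposition~\ref{p:tv}, any $k$ points of $\Sigma^{1/2}\mathcal B$ lie in a ball of radius $U_m(\bar\eps)$. Lemma~\ref{l:core} gives a $ks$-sparse $c$ with $\sup_{\beta\in\mathcal B}\|c-\beta\|_\Sigma\le(1+\eta)U_m(\bar\eps)$. By (c) and \eqref{e:est},
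\[
(1-\zeta)\|\hat\beta-\beta^*\|_\Sigma\le\sup_{\beta\in\mathcal B}\frac{\|X(c-\beta)\|_2}{\sqrt n}\le(1+\zeta)(1+\eta)U_m(\bar\eps).
\]
Since $\zeta<1/6$, we have $(1+\zeta)/(1-\zeta)\le1+3\zeta$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Choose a set $J$ of $m$ coordinates with $\Sigma_{JJ}$ invertible, and put $g_i=\Sigma_{JJ}^{-1/2}X_{i,J}$. For $b\in\R^m$, let $\beta(b)$ equal $\Sigma_{JJ}^{-1/2}b$ on $J$ and zero elsewhere. Then $X_i^\top\beta(b)=g_i^\top b$ and $\|\beta(b)\|_\Sigma=\|b\|_2$.

Suppose that a set $B$ of at most $m+1$ points and a kernel $Q(\cdot\mid g)$ satisfy
\begin{equation}\label{e:kernel}
\E\,\TV\bigl(\mathcal N(g^\top b,1),Q(\cdot\mid g)\bigr)\le(1-\eta)\eps\qquad\text{for all }b\in B .
\end{equation}
When $\beta^*=\beta(b)$, the adversary couples each clean output maximally with $Q(\cdot\mid g_i)$, conditionally on $X_i$ and independently over $i$. The number of proposed changes is binomial with mean at most $(1-\eta)o$. By Chernoff's bound, it exceeds $o$ with probability at most $e^{-\eta^2o/2}$. In that event the adversary changes nothing, and otherwise it makes all the changes.

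The law of the data is thus within total variation distance $e^{-\eta^2o/2}$ of a law that does not depend on $b$. Every value of $\hat\beta$ is at distance at least $R_2(B)$ from some $\beta(b)$, $b\in B$. Hence, for some $b\in B$, the error is at least $R_2(B)$ with the stated probability.

It remains to choose $B$ and $Q$. By Definition~\ref{d:K} and scaling, there are $B$ and $h$ with
\[
\max_{b\in B}\E|g^\top b-h(g)|\le\sqrt{2\pi}(1-\eta)\eps,\qquad R_2(B)\ge(1-2\eta)K_m\eps .
\]
Lemma~\ref{l:ball} reduces $B$ to at most $m+1$ points without changing $R_2(B)$. By \eqref{e:tv1}, the kernel $\mathcal N(h(g),1)$ satisfies \eqref{e:kernel}. For the second bound, take $B=\{b,-b\}$ with $\|b\|_2=\tan(\pi(1-\eta)\eps)$, and let $Q$ be the equal mixture of the two conditional laws. Then \eqref{e:kernel} follows from \eqref{e:tv2}. \qed

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:main}}

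The values and bounds of the constants are in Proposition~\ref{p:K}. We have $U_m(x)\le K_mx+O(x^3)$ as $x\to0$, uniformly in $m$. Theorem~\ref{t:upper}, with $\eta/8$ in place of $\eta$, therefore gives \eqref{e:main} when $\eps+r$ is small enough.

For the corollary, apply Theorems~\ref{t:upper} and~\ref{t:lower} with $\eta$ fixed, take the limit along the sequence, and then let $\eta\to0$. Note that $r/\eps\to0$ implies $o\to\infty$. For fixed $m$ and $\eta$, the probability in Theorem~\ref{t:lower} thus eventually exceeds $\delta$. In (i), we finally let $m\to\infty$ in the lower bound. Part (i) shows that $K_*$ cannot be lowered in Theorem~\ref{t:main}. \qed

\section{Proof of Theorem~\ref{t:poly}}\label{s:poly}

The algorithm learns a non-linear center $h$ by polynomial regression. It then finds the best linear center in a subspace of bounded dimension. \citet{DKS17} used higher moments and a low dimensional search to estimate a Gaussian mean with error $O(\eps)$. The use of the gradients of a fitted polynomial to select the subspace is taken from \citet{DKKTZ21}.

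\subsection{Notation and algorithm}

In this section, $C$ and $C_1$ depend only on $\kappa$. Put
\[
D=\Bigl\lceil\frac{2\log(1/\eps)}{\eps}\Bigr\rceil,\quad H=\Bigl(\frac{12s}{\kappa^2}\Bigr)^{D/2},\quad\gamma=\frac{\eps^2}{H},\quad N=2s+D\bigl(1+\lceil2/\gamma^2\rceil\bigr).
\]
Let $\mathcal P_J$ be the space of polynomials of degree at most $D$ in the coordinates $x_J$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Let $\hat\Sigma=X^\top X/n$. We write $\hat\E$ for the expectation over independent $x\sim\mathcal N(0,\hat\Sigma)$ and $\xi\sim\mathcal N(0,1)$, with the data fixed, and $\|\cdot\|$ for its $L_2$ norm.

Let $T$ be the Ornstein--Uhlenbeck operator for $\mathcal N(0,\hat\Sigma)$ that multiplies the Hermite component of degree $j$ by $e^{-\eps j}$. It is self-adjoint, does not increase the supremum norm, and maps functions of $x_J$ to functions of $x_J$.

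We need an initial estimate. By Theorem~4.1 of \citet{Tho20}, under our assumptions a convex program has $\|\cdot\|_\Sigma$ error at most $C\{\sqrt{s\log(ed/\delta)/n}+\eps\log(1/\eps)\}$, with probability at least $1-\delta/2$. Let $\tilde\beta$ keep the $s$ largest entries of its solution in absolute value. This at most doubles the Euclidean error. Hence $\Delta=\beta^*-\tilde\beta$ has a support $S$ of size at most $2s$, and
\begin{equation}\label{e:pilot}
\|\Delta\|_2\le C\eps\log(1/\eps).
\end{equation}

The remaining steps are as follows.
\begin{enumerate}
\item Put $z_i=\sqrt{\pi/2}\,\sgn(y_i-X_i^\top\tilde\beta)$, and let $\hat p_J$ be the least squares fit of $z$ in $\mathcal P_J$. Start from $J=\emptyset$. While some set $I$ of at most $D$ coordinates has $\|\hat p_{J\cup I}-\hat p_J\|_n>\gamma$, replace $J$ by $J\cup I$.
\item Put $h=e^\eps T\hat p_J$, viewed as a function of $g=\hat\Sigma_{JJ}^{-1/2}x_J$. Let $V$ be spanned by the eigenvectors of $\hat\E(\nabla h\nabla h^\top)$ with eigenvalue above $\eps^4$. Let $g_V$ be the projection of $g$ on $V$, and put $h_V=\hat\E(h\mid g_V)$.
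\item Take a finite $\eps^2$-net of the unit ball of $V\times\R$ that is symmetric under $(u,a)\mapsto(u,-a)$. With $G\sim\mathcal N(0,1)$ independent of $g_V$, let $B$ consist of the net points with
\begin{equation}\label{e:test}
\hat\E|u^\top g_V+aG-h_V|\le\sqrt{2\pi}\,\eps+C_1\eps^2 .
\end{equation}
By symmetry, the smallest ball enclosing $B$ has a center $(\hat u,0)$. Return $\hat\beta$, where $\hat\beta-\tilde\beta$ equals $\hat\Sigma_{JJ}^{-1/2}\hat u$ on $J$ and zero elsewhere.
\end{enumerate}

Each round of Step 1 increases $\|\hat p_J\|_n^2$ by more than $\gamma^2$, and $\|z\|_n^2\le\pi/2$. Thus there are at most $2/\gamma^2$ rounds, and every set $J\cup I\cup S$ that occurs has at most $N$ elements. A round examines at most $(d+1)^D$ sets. Step 2 consists of operations on polynomials of degree $D$ in at most $N$ variables.

\subsection{Evaluation of the error}

The next lemma is proved in Appendix~\ref{a:poly}.

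\begin{lemma}\label{l:poly}
If $L$ is large enough, the following hold with probability at least $1-\delta/2$, for all sets $J$ of at most $N$ coordinates:
\begin{enumerate}
\item[(a)] $(1-\eps^2)\Sigma_{JJ}\preceq\hat\Sigma_{JJ}\preceq(1+\eps^2)\Sigma_{JJ}$;
\item[(b)] $|n^{-1}\sum_if(X_i,\xi_i)-\hat\E f|\le\eps^2$ whenever $f$ is one of
\[
p(x)p'(x),\qquad(|p(x)|-1)_+,\qquad p(x)\sgn(\xi+x^\top v),
\]
where $p,p'\in\mathcal P_J$, $\|p\|,\|p'\|\le1$, and $v$ is supported in $J$.
\end{enumerate}
\end{lemma}

From now on we assume this event and \eqref{e:pilot}, and $J$ denotes the final set of Step 1.

\begin{lemma}\label{l:greedy}
For all $p\in\mathcal P_{J\cup S}$, we have $|\langle z-\hat p_J,p\rangle_n|\le2\eps^2\|p\|$.
\end{lemma}

\begin{proof}
If $p\in\mathcal P_{J\cup I}$ and $\#I\le D$, the stopping rule and Lemma~\ref{l:poly}(b) give
\begin{equation}\label{e:stop}
|\langle z-\hat p_J,p\rangle_n|=|\langle\hat p_{J\cup I}-\hat p_J,p\rangle_n|\le2\gamma\|p\| .
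\end{equation}

For $j\in S\setminus J$, put $w_j=x_j-\hat\E(x_j\mid x_J)$. The vector $w$ is independent of $x_J$, and its covariance $\Gamma$ has eigenvalues in $[\kappa^2/2,2]$. For a sequence $\mathbf j=(j_1,\dots,j_l)$ in $S\setminus J$, let $W_{\mathbf j}$ be the Wick product of $w_{j_1},\dots,w_{j_l}$. Any $p\in\mathcal P_{J\cup S}$ can be written as
\[
p=\sum_{l=0}^D\sum_{\mathbf j}t^{(l)}_{\mathbf j}(x_J)W_{\mathbf j},
\]
where $t^{(l)}$ is a symmetric tensor of polynomials of degree at most $D-l$. The covariance formula for Wick products \citep[Chapter~3]{Jan97} gives $\|W_{\mathbf j}\|^2\le l!\,2^l$ and
\[
\|p\|^2=\sum_ll!\,\hat\E\langle t^{(l)},\Gamma^{\otimes l}t^{(l)}\rangle
\ge\Bigl(\frac{\kappa^2}4\Bigr)^D\sum_{l,\mathbf j}\|t^{(l)}_{\mathbf j}W_{\mathbf j}\|^2 .
\]
There are at most $(3s)^D$ terms, so their norms have sum at most $H\|p\|$. Each term belongs to $\mathcal P_{J\cup\{j_1,\dots,j_l\}}$. Applying \eqref{e:stop} to each of them proves the lemma.
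\end{proof}

\begin{proposition}\label{p:center}
We have $\hat\E|x^\top\Delta-h|\le\sqrt{2\pi}\,\eps+C\eps^2$.
\end{proposition}

\begin{proof}
Let $\varphi=\sgn(x^\top\Delta-h)$, and let $p\in\mathcal P_{J\cup S}$ be the part of $T\varphi$ of degree at most $D$. Then $\|p\|\le1$. Since $|T\varphi|\le1$,
\[
\hat\E(|p|-1)_+\le\|p-T\varphi\|\le e^{-\eps D}\le\eps^2 .
\]
We have $x^\top\Delta-h=e^\eps T(x^\top\Delta-\hat p_J)$, and $x^\top\Delta-\hat p_J$ has degree at most $D$. Thus
\[
\hat\E|x^\top\Delta-h|=e^\eps\,\hat\E\{p\,(x^\top\Delta-\hat p_J)\}.
\]

Let $z_i^\circ=\sqrt{\pi/2}\,\sgn(\xi_i+X_i^\top\Delta)$. By Lemma~\ref{l:poly}(b), \eqref{e:F} and \eqref{e:pilot},
\[
|\hat\E(p\,x^\top\Delta)-\langle z^\circ,p\rangle_n|\le C\eps^2+C\|\Delta\|_2^3\le C\eps^2 .
\]
Lemma~\ref{l:poly}(b) gives $\|\hat p_J\|\le2$. Together with Lemma~\ref{l:greedy}, it also gives $|\hat\E(p\,\hat p_J)-\langle z,p\rangle_n|\le4\eps^2$. Finally, $z$ and $z^\circ$ differ in at most $\eps n$ entries, each by at most $\sqrt{2\pi}$. Hence
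\[
|\langle z^\circ-z,p\rangle_n|\le\sqrt{2\pi}\Bigl\{\eps+\frac1n\sum_i(|p(X_i)|-1)_+\Bigr\}\le\sqrt{2\pi}(\eps+2\eps^2).
\]
Adding the three bounds proves the proposition.
\end{proof}

We can now finish the proof of Theorem~\ref{t:poly}. Write $x^\top\Delta=u^\top g_V+aG$, where $u\in V$ and $G$ is a standard Gaussian variable, jointly Gaussian with $x$ and independent of $g_V$. The direction of $G$ is orthogonal to $V$, so the derivative of $h$ in this direction has norm at most $\eps^2$. The Gaussian Poincar\'e inequality in the variable $G$ gives
\[
\|\hat\E(h\mid g_V,G)-h_V\|\le\eps^2 .
\]
Conditioning on $(g_V,G)$ in Proposition~\ref{p:center}, we obtain
\[
\hat\E|u^\top g_V+aG-h_V|\le\sqrt{2\pi}\,\eps+C\eps^2 .
\]

By \eqref{e:pilot}, $(u,a)$ lies in the unit ball when $\eps_0$ is small. For $C_1$ large enough, it is therefore within $\eps^2$ of a point of $B$. By \eqref{e:test}, $R_1(B)\le\pi\eps+C\eps^2$, and so $R_2(B)\le K_*\eps+C\eps^2$. It follows that
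\[
\|\hat\beta-\beta^*\|_{\hat\Sigma}=\|(\hat u,0)-(u,a)\|_2\le K_*\eps+C\eps^2 .
\]
The vector $\hat\beta-\beta^*$ is supported in $J\cup S$, so Lemma~\ref{l:poly}(a) allows us to replace $\hat\Sigma$ by $\Sigma$.

It remains to bound the cost of Step 3. By \eqref{e:dir}, $\hat\E\|\nabla h\|_2^2\le D\|h\|^2\le CD$, and hence $\dim V\le CD/\eps^4$. The size of the net is thus bounded in terms of $\eps$ and $\kappa$. So is the cost of evaluating \eqref{e:test} to accuracy $\eps^2$, and errors of this size only change $C$. \qed

\appendix

\section{Proof of Lemma~\ref{l:vc}}\label{a:vc}

The order of $|y-x^\top\beta_i|$ and $|y-x^\top\beta_j|$ is decided by the signs of $x^\top(\beta_i-\beta_j)$ and $2y-x^\top(\beta_i+\beta_j)$. Every set in $\mathcal A_{2s}$ is therefore one of at most $2^{k!}$ Boolean combinations of at most $2k^2$ open halfspaces through the origin. Their normals have at most $t=\min(4s+1,d+1)$ non-zero entries. By Sauer's lemma, if $\mathcal A_{2s}$ shatters $l\ge t$ points, then
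\[
2^l\le2^{k!}\Bigl\{\binom{d+1}{t}\Bigl(\frac{el}{t}\Bigr)^t\Bigr\}^{2k^2}.
\]
Its VC dimension is thus $O_k(s\log(ed/s))$. Put
\[
W=\sup_{E\in\mathcal A_{2s}}\Bigl|\frac1n\sum_{i=1}^n1\{(X_i,\xi_i)\in E\}-\mathbb P_0(E)\Bigr| .
\]
For a class of VC dimension $v$, the expectation of such a supremum is $O(\sqrt{v/n})$ \citep[Sections~2.6 and~2.14]{VW96}. Both $W$ and $\E(W\mid X)$ change by at most $1/n$ when one observation is replaced. By the bounded differences inequality, both are at most $C_kr$ with probability at least $1-\delta/2$.

If $E\in\mathcal A_s$ and $\beta$ is $s$-sparse, the set $\{(x,\xi):(x,x^\top\beta+\xi)\in E\}$ belongs to $\mathcal A_{2s}$, with the vectors $\beta_j-\beta$ in place of the $\beta_j$. Taking $\beta=\beta^*$ proves (a), because the adversary changes an empirical probability by at most $\eps$. Integrating over the noises bounds the difference in (b) by $\E(W\mid X)$.

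For (c), the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Apply this to the image under $\Sigma^{1/2}$ of each coordinate subspace of dimension $\min((k+1)s,d)$. A union bound gives (c) with probability at least $1-\delta/2$, after enlarging $C_k$. \qed

\section{Proof of Lemma~\ref{l:poly}}\label{a:poly}

Let $\Pi$ denote a power of $N\log(end/\delta)$ whose exponent depends only on $(\eps,\kappa)$ and may increase from line to line. Since $N=O_{\eps,\kappa}(s^D)$, we can make $\Pi n^{-1/4}$ as small as we wish by increasing $L$.

The singular value bound of Appendix~\ref{a:vc} and a union bound show that, with probability at least $1-\delta/6$, every $\hat\Sigma_{JJ}$ lies between $(1\pm\Pi/\sqrt n)\Sigma_{JJ}$. This proves (a). By Pinsker's inequality, the two Gaussian laws of $x_J$ are then within total variation distance $\Pi/\sqrt n$.

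Under (a), expansion in the Hermite basis shows that a polynomial in $\mathcal P_J$ of norm at most one has coefficients bounded by $\Pi$. We enlarge the classes in (b) to the non-random classes defined by this bound on the coefficients. Their members are bounded by $\Pi(1+\|x_J\|_\infty)^{2D}$. Their subgraphs are Boolean combinations of a bounded number of polynomial inequalities of degree at most $2D$ in at most $N+2$ variables. Hence they are VC-subgraph classes of index at most $\Pi$.

With probability at least $1-\delta/6$, all entries of $X$ are bounded by $t=\sqrt{2\log(12nd/\delta)}$. Multiply every $f$ by $1\{\|x_J\|_\infty\le t\}$. On that event, this leaves the sample mean unchanged. By the Cauchy--Schwarz inequality, it changes the expectation by at most $\Pi/\sqrt n$.

The truncated functions are bounded by $\Pi$. The expectation bound for bounded VC-subgraph classes \citep[Sections~2.6 and~2.14]{VW96}, the bounded differences inequality and a union bound over $J$ show that all their deviations are at most $\Pi/\sqrt n$, with probability at least $1-\delta/6$. Finally, the total variation bound and the Cauchy--Schwarz inequality show that replacing $\Sigma$ by $\hat\Sigma$ changes each expectation by at most $\Pi n^{-1/4}$. This proves (b). \qed

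\end{document}
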